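\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\obs}[1]{P_{\text{obs},#1}}
\newcommand{\DG}{\text{DG}}
\DeclareMathOperator{\osc}{osc}

\title{Iterative Data-Consistent Inversion with Kernel Density Estimates:\\ Laplace Kernels Converge and Gaussian Kernels Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iterative Data-Consistent Inversion (DCI) fits a probability measure on model parameters to several push-forward constraints by repeatedly re-weighting it with ratios of observed to predicted densities. Its theory concerns exact ratios, while its implementation uses ratios of kernel density estimates. We show that the choice of kernel can decide whether this smoothed iteration converges. For the Laplace kernel, every smoothed update satisfies an exact Pythagorean identity for the Kullback-Leibler (KL) divergence, although the update is not a projection. We deduce that, at any fixed bandwidth, the iterates converge to the I-projection of the \emph{unsmoothed} problem whenever some solution has finite KL divergence from the initial measure. No predictability or entropy-consistency condition is needed. We also prove that the sample-based algorithm is consistent at fixed bandwidth when the outputs are bounded and the limit has a square-integrable density. In contrast, for the Gaussian kernel and all other kernels with sufficiently light tails, there are exactly consistent problems on which the iteration starts arbitrarily close to the unique solution and the KL divergence from that solution grows without bound. For the Gaussian kernel, divergence already occurs with six samples and two linear maps.
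\end{abstract}

%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%

Many calibration problems in uncertainty quantification ask for a distribution of model parameters that reproduces the observed variability of certain quantities of interest (QoI).
For one QoI map, Data-Consistent Inversion (DCI) produces such a distribution by multiplying an initial measure by the ratio of the observed density to the predicted density~\cite{BJW18}.
When the data come from $k$ separate experiments, there are $k$ push-forward constraints.
Jiang, Butler, Wildey, Kutta, and Wang~\cite{JBW26} call this the generalized stochastic inverse problem (GSIP) and solve it by applying DCI to the constraints in cyclic order.
They prove convergence to the information projection (I-projection) of the initial measure, assuming that some solution has finite Kullback-Leibler (KL) divergence and that the iterates satisfy an asymptotic entropy-consistency condition.

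That theorem concerns exact densities.
In the computations of~\cite{JBW26}, both densities in each ratio are Gaussian kernel density estimates (KDEs).
Such an update no longer enforces its own constraint, so it is not a projection and the convergence argument does not apply.
Persistent oscillations are reported in~\cite[Section 6.2]{JBW26} and are attributed to the estimated densities being incompatible with one another.
The analysis of the computational algorithm is left open there.

This suggests a question that is prior to any analysis of sampling error.
\emph{If the constraints are exactly compatible, does the iteration with KDE ratios converge, and does the answer depend on the kernel?}
In density estimation the shape of the kernel usually matters little, and bias is removed by sending the bandwidth to zero.
We find that iterative DCI behaves in the opposite way: the shape can decide convergence, and with a suitable shape the bandwidth has no effect on the limit.

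Our contributions are the following.
\begin{enumerate}
\item \textbf{A Pythagorean Identity for Smoothed Updates:} With the Laplace kernel, an update lowers the KL divergence from every solution by the same explicit nonnegative amount (Theorem~\ref{thm:pyth}).
\item \textbf{Convergence without Smoothing Bias:} These amounts sum to the optimal value of the GSIP. Whenever this value is finite, the iterates converge to the exact I-projection for every choice of fixed bandwidths (Theorem~\ref{thm:main}). The QoI maps need only be measurable.
\item \textbf{Consistency with Finite Samples:} The identity is stable under incompatible data. Under boundedness and moment assumptions, the sample-based algorithm is consistent for any number of iterations that tends to infinity more slowly than the sample sizes (Theorem~\ref{thm:sample}).
\item \textbf{Divergence for Light-Tailed Kernels:} If a kernel of variance $\sigma^2$ has an exponential moment of order greater than $\pi/\sigma$, then the iteration diverges on some consistent GSIP with three constraints (Theorem~\ref{thm:fail}). This covers Gaussian and compactly supported kernels, and the Laplace kernel shows that $\pi$ cannot be replaced by a number below $\sqrt2$. For the Gaussian kernel, two constraints suffice (Proposition~\ref{prop:six}).
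\end{enumerate}

Several lines of earlier work are close to these results.
Exact iterative DCI is a form of the iterative proportional fitting procedure, analyzed by Csisz\'ar~\cite{Csiszar75} on finite spaces and by R\"uschendorf~\cite{Rusch95} for bivariate densities.
Shi and Estep~\cite{SE26} prove convergence for push-forward constraints under boundedness and uniform integrability assumptions on the re-weighting factors.
They also analyze an implementation with histograms, whose steps are exact projections and whose limit is the I-projection for the binned constraints.
The effect of approximate densities on a single DCI update is studied in~\cite{BSW25}.

For one constraint and finitely many samples, the iteration with KDE ratios is Gold's deconvolution method~\cite{Gold64}.
For a positive definite kernel it decreases a quadratic objective~\cite{SLS07}, but different constraints give different objectives, so this does not control a cycle of constraints.
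Block-iterative EM methods do decrease a KL divergence on consistent finite systems~\cite{HL94,Byrne98}, but they use a different update in which the ratio is smoothed a second time.
A ratio of two smoothed densities also drives the birth-death sampler of~\cite{PHH23}, whose convergence proof uses an added diffusion and an assumed covariance inequality.
We know of no earlier convergence theorem, or counterexample on consistent data, for KDE ratios with several constraints.

We borrow two classical tools.
The Laplace kernel is the Green's function of $1-d^2/dx^2$, a fact long used in penalized density estimation~\cite{MTT75}.
The choice of a favorable subsequence of epochs in Section~\ref{sec:conv} follows an idea of Boyle and Dykstra~\cite{BD86} for projections in Hilbert space.

Section~\ref{sec:background} defines the smoothed iteration.
Sections~\ref{sec:pyth}--\ref{sec:samples} treat the Laplace kernel.
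Section~\ref{sec:fail} treats light-tailed kernels, and Section~\ref{sec:example} gives the explicit Gaussian example.
Section~\ref{sec:conclusions} discusses limitations and open questions.

%%%%%%%%%%%%
\section{Smoothed Iterative DCI: Background, Notation, and Terminology}\label{sec:background}
%%%%%%%%%%%%

Let $P^0$ be the initial probability measure on a measurable parameter space $\Lambda$.
For $1\le i\le k$, let $\phi_i:\Lambda\to\R$ be a measurable QoI map and let $\obs{i}$ be a probability measure on $\R$.
Vector-valued maps are discussed in Remark~\ref{rem:vector} and Section~\ref{sec:fail}.
The solution set of the GSIP is
\[
\p:=\{P\ll P^0 : P\circ\phi_i^{-1}=\obs{i},\ 1\le i\le k\}.
\]
This set is convex and closed in total variation.
Hence, if $KL(P\|P^0)<\infty$ for some $P\in\p$, then $KL(\cdot\|P^0)$ has a unique minimizer $P^\infty$ on $\p$, called the I-projection~\cite[Theorem 2.1]{Csiszar75}.

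By a \emph{kernel} we mean a bounded, even, Borel probability density $K$ with $K(0)>0$ and $K(x)\to0$ as $|x|\to\infty$.
For a finite signed measure $\mu$, write $K\mu(x):=\int K(x-y)\,d\mu(y)$.
We use one fixed bandwidth $h_i>0$ for each QoI, common to the observed and predicted densities.
After rescaling the $i$th QoI and its data by $1/h_i$, which does not change $\p$, we may take all bandwidths equal to one.

Iteration $m\ge1$ uses the constraint $i=i(m):=1+((m-1)\bmod k)$, and epoch $n$ consists of the iterations $k(n-1)<m\le kn$.
With $Q_i^m:=P^m\circ\phi_i^{-1}$, the smoothed observed and predicted densities are
\[
a_i:=K\obs{i},\qquad b_m:=KQ_i^{m-1}.
\]
The \emph{smoothed DCI update} is
\begin{equation}\label{eq:update}
\frac{dP^m}{dP^{m-1}}(\lambda):=\frac{r_m(\phi_i(\lambda))}{Z_m},
\qquad r_m:=\frac{a_i}{b_m},\qquad Z_m:=\int r_m\,dQ_i^{m-1}.
\end{equation}
When $P^0$ and the $\obs{i}$ are empirical measures, \eqref{eq:update} is Algorithm~1 of~\cite{JBW26} with fixed-bandwidth KDEs and with the stopping tests removed.
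In that case $Z_m$ is the sample mean of the updated $r$-values, which the algorithm uses as a diagnostic.
For general measures, \eqref{eq:update} is the same algorithm with unlimited samples.

For finite positive measures with densities $f,g$ relative to a common measure, let $H:=\|\sqrt f-\sqrt g\|_{L^2}$ denote the Hellinger distance.
Neither $H$ nor $KL$ increases when both arguments are pushed forward by the same map or smoothed by the same kernel.
The distance $H$ bounds the difference between the square roots of the total masses, and $H^2\le KL$ for probability measures.
Integrals with no indicated measure are Lebesgue integrals.

%%%%%%%%%%%%
\section{Laplace Updates Satisfy a Pythagorean Identity}\label{sec:pyth}
%%%%%%%%%%%%

Throughout Sections~\ref{sec:pyth}--\ref{sec:samples}, we take
\[
K(x)=\tfrac12e^{-|x|}.
\]
The difficulty with~\eqref{eq:update} is that $r_m$ is built from smoothed densities but is integrated against unsmoothed measures.
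For the Laplace kernel, the following standard formula connects the two.

\begin{lemma}\label{lem:green}
Let $\mu$ be a nonzero finite positive measure on $\R$ and let $c=K\mu$.
Then $c$ is positive and Lipschitz with $|c'|\le c$ a.e., so $c(x)\ge e^{-|x-y|}c(y)$ for all $x,y$.
If $f$ is locally Lipschitz and $\int(|f|+|f'|)c<\infty$, then $f\in L^1(\mu)$ and
\begin{equation}\label{eq:green}
\int f\,d\mu=\int (fc+f'c').
\end{equation}
In particular, $K\mu$ determines $\mu$.
\end{lemma}

\begin{proof}
The first assertions follow from $|K'|=K$ a.e.
Fix $y$ and put $g(x)=f(x)K(x-y)$.
Since $K(x-y)\le c(x)/(2c(y))$, both $g$ and $g'$ are integrable, so $g$ vanishes at $\pm\infty$.
The function $f(x)K(x-y)+f'(x)K'(x-y)$ equals $g'(x)$ for $x<y$ and $-g'(x)$ for $x>y$.
Its integral is therefore $2g(y)=f(y)$.
Integrate with respect to $\mu$ and apply Fubini's theorem.
\end{proof}

To study a single update, let $q$ and $p$ be probability measures on $\R$, playing the roles of the observed and predicted measures.
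Set
\begin{equation}\label{eq:single}
a=Kq,\qquad b=Kp,\qquad r=\frac ab,\qquad u=\log r,\qquad Z=\int r\,dp,
\end{equation}
and define the relative Fisher information and the \emph{decrement} by
\begin{equation}\label{eq:delta}
I:=\int a\,(u')^2,\qquad \Delta:=KL(a\|b)+I+(Z-1-\log Z).
\end{equation}
The three terms of $\Delta$ are nonnegative.
Lemma~\ref{lem:green} gives $|u'|\le2$, so $I\le 4$.

\begin{lemma}\label{lem:single}
In the setting of~\eqref{eq:single},
\begin{equation}\label{eq:Z}
Z-1=\int a'u'-I\le\sqrt I-I,
\end{equation}
and hence $0<Z\le5/4$.
If $KL(a\|b)<\infty$, then $u\in L^1(q)$ and
\begin{equation}\label{eq:gain}
\int u\,dq-\log Z=\Delta.
\end{equation}
\end{lemma}

\begin{proof}
Since $rb=a$ and $|r'|b\le2a$, we may apply~\eqref{eq:green} with $f=r$ and $\mu=p$.
Using $b'/b=a'/a-u'$, we obtain
\[
Z=\int a+\int a\,u'\,\frac{b'}{b}=1+\int a'u'-I.
\]
The inequality in~\eqref{eq:Z} follows from $|a'|\le a$ and the Cauchy-Schwarz inequality.
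If $KL(a\|b)<\infty$, then $\int|u|a<\infty$, and~\eqref{eq:green} with $f=u$ and $\mu=q$ gives
\[
\int u\,dq=KL(a\|b)+\int a'u'=KL(a\|b)+I+Z-1.\qedhere
\]
\end{proof}

Thus every update~\eqref{eq:update} is well-defined without a predictability assumption, and all the $P^m$ are equivalent to $P^0$.
Let $\Delta_m\in[0,\infty]$ denote the decrement for $q=\obs{i}$ and $p=Q_i^{m-1}$, where $i=i(m)$.

\begin{theorem}\label{thm:pyth}
If a probability measure $P$ satisfies the constraint used at iteration $m$, then
\[
KL(P\|P^{m-1})=KL(P\|P^m)+\Delta_m
\]
as an identity in $[0,\infty]$.
\end{theorem}

\begin{proof}
If $\Delta_m=\infty$, then $KL(P\|P^{m-1})\ge KL(a_i\|b_m)=\infty$.
Otherwise, \eqref{eq:gain} shows that $\log(dP^m/dP^{m-1})$ is $P$-integrable with integral $\Delta_m$.
\end{proof}

\begin{rem}\label{rem:bandwidth}
Algorithm~1 of~\cite{JBW26} monitors the KL divergences between the estimated marginals and the deviation of the diagnostic $Z_m$ from one.
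These correspond to the first and third terms of~\eqref{eq:delta}.
In the original units with bandwidth $h$, the second term is $h^2$ times the relative Fisher information.
Since Theorem~\ref{thm:pyth} concerns one step, it remains true if $h$ is chosen adaptively at each step, provided the two densities share it.
\end{rem}

%%%%%%%%%%%%
\section{Convergence to the I-Projection}\label{sec:conv}
%%%%%%%%%%%%

Theorem~\ref{thm:pyth} shows that the iterates move closer to every solution of finite KL divergence.
To identify their limit, we construct solutions whose divergence from $P^m$ is controlled by the remaining decrements.
These are obtained from truncations of much later iterates.
We measure how far a measure $w$ is from satisfying a constraint by
\[
\chi(c\,|\,a):=\int\frac{(c-a)^2+(c'-a')^2}{a},\qquad c=Kw.
\]
The next three lemmas use the notation~\eqref{eq:single}--\eqref{eq:delta} and assume $\Delta<\infty$.
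In this section, $C$ denotes an absolute constant that may change from line to line.

The first lemma shows that the decrement controls the change in the unsmoothed measure.

\begin{lemma}\label{lem:step}
We have $\int(\sqrt r-1)^2\,dp\le2\Delta$ and $p(\{b>4a\})\le8\Delta$.
\end{lemma}

\begin{proof}
Let $f=(\sqrt r-1)^2$, so that $f'=(\sqrt r-1)\sqrt r\,u'$ and $|f|+|f'|\le3(r+1)$.
By~\eqref{eq:green} and $|b'|\le b$,
\[
\int f\,dp\le\int(\sqrt a-\sqrt b)^2+\int|\sqrt a-\sqrt b|\,\sqrt a\,|u'|
\le H(a,b)^2+H(a,b)\sqrt I\le2\Delta.
\]
The second assertion holds because $f>1/4$ on $\{b>4a\}$.
\end{proof}

The second lemma shows that discarding the set $\{b>4a\}$ gives a bound on the whole line.

\begin{lemma}\label{lem:trunc}
Let $w\le p$ be a nonzero positive measure concentrated on $F:=\{b\le4a\}$, and let $c=Kw$.
Then $c\le8a$ and $\chi(c\,|\,a)\le C\left(H(w,p)^2+\Delta\right)$.
\end{lemma}

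\begin{proof}
Fix $x$.
If the closed set $F$ meets $(-\infty,x]$, let $x_-$ be the largest point of the intersection.
The part of $w$ on $(-\infty,x]$ contributes at most
\[
e^{-(x-x_-)}b(x_-)\le4e^{-(x-x_-)}a(x_-)\le4a(x)
\]
to $c(x)$.
If the intersection is empty, this part contributes nothing.
The same argument on $[x,\infty)$ gives $c\le8a$.

Outside $F$, we have $|c-a|\le7a$, $|c'-a'|\le9a$, and $a\le(\sqrt b-\sqrt a)^2$.
This region therefore contributes at most $130\,H(a,b)^2$ to $\chi(c\,|\,a)$.

Since $b-c=K(p-w)$ and $p-w\ge0$, we have $|b'-c'|\le b-c$.
Also, $b'-a'=(b-a)b'/b-au'$.
Hence both $|c-a|$ and $|c'-a'|$ are at most $(b-c)+|b-a|+a|u'|$.
On $F$ we have $c\le b\le4a$, so this quantity is at most
\[
\sqrt a\left(4|\sqrt b-\sqrt c|+3|\sqrt b-\sqrt a|+\sqrt a\,|u'|\right).
\]
Thus $F$ contributes at most $C(H(c,b)^2+H(a,b)^2+I)$.
Finally, $H(c,b)\le H(w,p)$ and $H(a,b)^2+I\le\Delta$.
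\end{proof}

The third lemma is an approximate form of~\eqref{eq:gain}.
It assumes no relation between $w$ and $p$, so one measure $w$ can be tested against every update that uses the same constraint.

\begin{lemma}\label{lem:approx}
Let $w$ be a positive measure with $0<w(\R)\le1$ and $c:=Kw\le8a$.
Then $u\in L^1(w)$ and, with $\chi=\chi(c\,|\,a)$,
\[
\int(u-\log Z)\,dw\le C\left(\Delta+\sqrt{\chi\Delta}\right).
\]
\end{lemma}

\begin{proof}
Since $c\le8a$, formula~\eqref{eq:green} applies to $f=u$ for both $w$ and $q$.
With~\eqref{eq:gain}, it gives
\[
\int(u-\log Z)\,dw=\Delta+\int(c-a)u+\int(c'-a')u'+(1-w(\R))\log Z.
\]
The third term is at most $\sqrt{\chi I}$.
So is the fourth, because $0\le1-w(\R)=\int(a-c)\le\sqrt\chi$ and $\log Z\le Z-1\le\sqrt I$.

For the second term, write $KL(a\|b)=\int a\,\psi(u)$, where
\[
\psi(t):=t-1+e^{-t}=t^2\int_0^1(1-s)e^{-st}\,ds.
\]
Since $\psi(1)=1/e$, the integral formula gives $t^2\le e\psi(t)$ for $t\le1$, and convexity gives $t\le e\psi(t)$ for $t\ge1$.
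Use the Cauchy-Schwarz inequality on $\{u\le1\}$ and $c-a\le7a$ on $\{u>1\}$ to obtain $\int(c-a)u\le\sqrt{e\chi\Delta}+7e\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
For the Laplace kernel with any fixed bandwidths,
\begin{equation}\label{eq:value}
\inf_{P\in\p}KL(P\|P^0)=\sum_{m=1}^\infty\Delta_m,
\end{equation}
where $\inf\emptyset=\infty$.
If some $P\in\p$ has $KL(P\|P^0)<\infty$, then the I-projection $P^\infty$ satisfies
\[
KL(P^\infty\|P^m)=\sum_{j>m}\Delta_j\longrightarrow0,
\]
and $P^m\to P^\infty$ in total variation.
\end{theorem}

\begin{proof}
{\bf Step 1 (Sum the Pythagorean identity):}
By Theorem~\ref{thm:pyth}, every $P\in\p$ satisfies
\begin{equation}\label{eq:telescoped}
KL(P\|P^0)=KL(P\|P^m)+\sum_{j=1}^m\Delta_j.
\end{equation}
Hence the left side of~\eqref{eq:value} is at least the right side.
For the reverse inequality, we may assume that the series converges.
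Put
\[
\tau_m:=\sum_{j>m}\Delta_j,\qquad \varepsilon_n:=\sum_{k(n-1)<j\le kn}\sqrt{\Delta_j}.
\]
Then $\tau_m\to0$ and $\sum_n\varepsilon_n^2\le k\tau_0<\infty$.

{\bf Step 2 (Truncate the iterates of one epoch):}
Lemma~\ref{lem:step} gives $H(P^{j-1},Z_jP^j)\le\sqrt{2\Delta_j}$.
Comparing total masses gives $H(Z_jP^j,P^j)=|\sqrt{Z_j}-1|\le\sqrt{2\Delta_j}$.
Therefore
\begin{equation}\label{eq:hell}
H(P^{j-1},P^j)\le3\sqrt{\Delta_j}.
\end{equation}
Let $\rho_j:=dP^j/dP^0$.
Let $G_n$ be the set of $\lambda$ such that $r_j(\phi_{i(j)}(\lambda))\ge1/4$ for every $j$ in epoch $n$, and define
\[
dR_n:=\mathbf 1_{G_n}\min_{k(n-1)\le j\le kn}\rho_j\;dP^0.
\]
For $k(n-1)\le l\le kn$, the difference $\sqrt{\rho_l}-\min_j\sqrt{\rho_j}$ is at most the sum of $|\sqrt{\rho_j}-\sqrt{\rho_{j-1}}|$ over the epoch.
By~\eqref{eq:hell}, its norm in $L^2(P^0)$ is at most $3\varepsilon_n$.
By Lemma~\ref{lem:step}, the restriction to $G_n$ removes mass at most
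\[
\sum_{k(n-1)<j\le kn}P^{j-1}\left(r_j\circ\phi_{i(j)}<1/4\right)\le8\varepsilon_n^2.
\]
Thus $R_n\le P^l$ and $H(R_n,P^l)\le6\varepsilon_n$ for all such $l$.
In particular, $R_n(\Lambda)\to1$, and we consider only $n$ large enough that $R_n\ne0$.

Each constraint $i$ is used at one iteration $j$ of epoch $n$.
Apply Lemma~\ref{lem:trunc} to that iteration, with $p=Q_i^{j-1}$ and $w=R_n\circ\phi_i^{-1}$.
The functions $c_{n,i}:=K(R_n\circ\phi_i^{-1})$ then satisfy
\begin{equation}\label{eq:nearly}
c_{n,i}\le8a_i,\qquad\chi(c_{n,i}\,|\,a_i)\le C\varepsilon_n^2,\qquad1\le i\le k.
\end{equation}

{\bf Step 3 (Bound the entropy of the truncations):}
Fix $m$, let $kn>m$, and set $g_n:=dR_n/dP^m$.
By~\eqref{eq:nearly}, Lemma~\ref{lem:approx} applies to every iteration $j$ with $w=R_n\circ\phi_{i(j)}^{-1}$.
Since $g_n\le\rho_{kn}/\rho_m$, we obtain
\begin{align}
\int g_n\log g_n\,dP^m
&\le\sum_{j=m+1}^{kn}\int\log\frac{r_j\circ\phi_{i(j)}}{Z_j}\,dR_n\nonumber\\
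&\le C\tau_m+C\varepsilon_n(\varepsilon_1+\dots+\varepsilon_n)
\le C\tau_m+C\varepsilon_n\sqrt{nk\tau_0}.\label{eq:entropy}
\end{align}
Convergence of $\sum_n\varepsilon_n^2$ implies $\liminf_n n\varepsilon_n^2=0$.
Hence the last term tends to zero along a subsequence.

{\bf Step 4 (Pass to a solution):}
Along this subsequence, \eqref{eq:entropy} makes the $g_n$ uniformly integrable.
A further subsequence converges weakly in $L^1(P^m)$ to the density of a probability measure $R\ll P^0$.
The functional $g\mapsto\int g\log g\,dP^m$ is weakly lower semicontinuous, so $KL(R\|P^m)\le C\tau_m$.

Testing against the bounded functions $K(x-\phi_i(\cdot))$ shows that $c_{n,i}\to K(R\circ\phi_i^{-1})$ pointwise.
By~\eqref{eq:nearly}, also $c_{n,i}\to a_i$ in $L^1(\R)$.
Lemma~\ref{lem:green} then gives $R\circ\phi_i^{-1}=\obs{i}$ for each $i$, so $R\in\p$.
By~\eqref{eq:telescoped},
\[
\inf_{P\in\p}KL(P\|P^0)\le KL(R\|P^0)\le\sum_{j=1}^m\Delta_j+C\tau_m.
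\]
Letting $m\to\infty$ proves~\eqref{eq:value}.
The formula for $KL(P^\infty\|P^m)$ follows by taking $P=P^\infty$ in~\eqref{eq:telescoped}, and Pinsker's inequality gives convergence in total variation.
\end{proof}

\begin{rem}\label{rem:vector}
Because only measurability is used, the theorem also provides a convergent iteration for vector-valued QoI.
If $\iota:\R^d\to[0,1]$ is a Borel injection, for example one obtained by interleaving digits, then replacing $\phi_i$ by $\iota\circ\phi_i$ and $\obs{i}$ by $\obs{i}\circ\iota^{-1}$ leaves $\p$ unchanged.
The more obvious extension, a product of $d$ Laplace kernels, can diverge when $d\ge4$ (Lemma~\ref{lem:tails} and Theorem~\ref{thm:fail}).
\end{rem}

%%%%%%%%%%%%
\section{Inconsistent Data and Finite Samples}\label{sec:samples}
%%%%%%%%%%%%

When $P^0$ and the $\obs{i}$ are empirical measures, $\p$ is typically empty.
We therefore need a version of Theorem~\ref{thm:pyth} for measures that satisfy the constraints only approximately.
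The Fisher information absorbs the first-order error, leaving an error that is quadratic in the mismatch.

\begin{lemma}\label{lem:robust}
Let $W$ be any probability measure on $\Lambda$ and let $c_i=K(W\circ\phi_i^{-1})$.
For every $m$, with $i=i(m)$,
\begin{equation}\label{eq:robust}
KL(W\|P^m)+KL(c_i\|b_m)\le KL(W\|P^{m-1})+\chi(c_i\,|\,a_i).
\end{equation}
Consequently, for every $M\ge1$,
\[
\frac1M\sum_{m=1}^MKL(c_{i(m)}\|b_m)\le\frac{KL(W\|P^0)}{M}+\max_i\chi(c_i\,|\,a_i).
\]
\end{lemma}

\begin{proof}
Assume that the right side of~\eqref{eq:robust} is finite, and drop the subscripts.
Then $KL(c\|b)\le KL(W\|P^{m-1})$ and $KL(c\|a)\le\int(c-a)^2/a$ are finite.
Hence $u=\log(c/b)-\log(c/a)$ satisfies $\int|u|c<\infty$.
By~\eqref{eq:green}, \eqref{eq:Z}, and $\log Z\le Z-1$,
\begin{align*}
KL(W\|P^{m-1})-KL(W\|P^m)&=KL(c\|b)-KL(c\|a)+\int c'u'-\log Z\\
&\ge KL(c\|b)-KL(c\|a)+\int\left[(c'-a')u'+a(u')^2\right].
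\end{align*}
The last integrand is at least $-(c'-a')^2/(4a)$, which proves~\eqref{eq:robust}.
Summing over $m$ gives the second assertion.
\end{proof}

Thus, however the iterates oscillate, their average smoothed marginal error is controlled by the inconsistency of the data.

Now let $\lambda^{(1)},\dots,\lambda^{(N)}$ be iid samples from $P^0$, and let $\widehat q_i$ be the empirical measure of $n_i$ iid samples from $\obs{i}$.
Let $\widehat P^m$ be the iterates~\eqref{eq:update} for the data $\widehat q_i$, started from equal weights on the $\lambda^{(j)}$.
We compare them with the ideal importance weights
\[
W_N:=\frac{1}{N\bar\rho}\sum_{j=1}^N\rho_\infty(\lambda^{(j)})\,\delta_{\lambda^{(j)}},
\qquad\rho_\infty:=\frac{dP^\infty}{dP^0},\qquad
\bar\rho:=\frac1N\sum_{j=1}^N\rho_\infty(\lambda^{(j)}),
\]
which are well-defined with probability tending to one.

\begin{theorem}\label{thm:sample}
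Suppose that the $\phi_i$ are bounded, that $KL(P\|P^0)<\infty$ for some $P\in\p$, and that $\rho_\infty\in L^2(P^0)$.
Use the Laplace kernel with fixed bandwidths, and let $n:=\min(N,n_1,\dots,n_k)\to\infty$.
If $M\to\infty$ and $M/n\to0$, then
\[
KL(W_N\|\widehat P^M)\longrightarrow0\quad\text{in probability}.
\]
In particular, $\int g\,d\widehat P^M\to\int g\,dP^\infty$ in probability for every bounded measurable $g$.
\end{theorem}

\begin{proof}
Choose $\ell$ with $|\phi_i|\le\ell$ for all $i$.
Since $\p\neq\emptyset$, the observed measures are also supported in $J:=[-\ell,\ell]$.
Every probability measure $\mu$ on $J$ satisfies
\begin{equation}\label{eq:compare}
e^{-\ell}K\le K\mu\le e^\ell K.
\end{equation}
Hats denote quantities belonging to the sample-based iteration, and all limits of random quantities below are in probability.

{\bf Step 1 (Estimate the inconsistency):}
For signed measures on $J$, define
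\[
\|\mu\|_*^2:=\int\frac{(K\mu)^2+((K\mu)')^2}{K}.
\]
By~\eqref{eq:compare}, probability measures satisfy $\|\mu\|_*^2\le2e^{2\ell}$.
Put $w_i=W_N\circ\phi_i^{-1}$.
Both $\bar\rho w_i$ and $\widehat q_i$ are averages of iid random measures with mean $\obs{i}$.
Taking variances under the integral gives
\[
\mathbb E\|\bar\rho w_i-\obs{i}\|_*^2\le\frac{2e^{2\ell}}{N}\int\rho_\infty^2\,dP^0,
\qquad
\mathbb E\|\widehat q_i-\obs{i}\|_*^2\le\frac{2e^{2\ell}}{n_i}.
\]
Also $\bar\rho-1=O_P(N^{-1/2})$.
By~\eqref{eq:compare} and the triangle inequality,
\[
E_n:=\max_i\chi(Kw_i\,|\,\widehat a_i)\le e^\ell\max_i\|w_i-\widehat q_i\|_*^2=O_P(1/n).
\]

{\bf Step 2 (Treat a fixed number of iterations):}
Define $\rho_m=\prod_{j\le m}(r_j\circ\phi_{i(j)}/Z_j)$ on all of $\Lambda$, and define $\widehat\rho_m$ in the same way.
By~\eqref{eq:compare}, $|\log\rho_m|\le4\ell m$.
We claim that $\sup_\Lambda|\log(\widehat\rho_m/\rho_m)|\to0$ for each fixed $m$.

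The claim is trivial for $m=0$, so suppose it holds for $m-1$.
The law of large numbers then gives $\int g\,d\widehat P^{m-1}\to\int g\,dP^{m-1}$ for each bounded measurable $g$.
Hence $\widehat b_m\to b_m$ pointwise, and likewise $\widehat a_i\to a_i$.
The logarithms of all these densities are $1$-Lipschitz, so $\log\widehat r_m\to\log r_m$ uniformly on $J$.
It follows that $\widehat Z_m\to Z_m$, which completes the induction.

Since $\rho_\infty\log(\rho_\infty/\rho_m)\in L^1(P^0)$, the claim and the law of large numbers give
\[
KL(W_N\|\widehat P^m)=\frac1{N\bar\rho}\sum_{j=1}^N\rho_\infty(\lambda^{(j)})\log\frac{\rho_\infty(\lambda^{(j)})}{\bar\rho\,\widehat\rho_m(\lambda^{(j)})}\longrightarrow KL(P^\infty\|P^m).
\]

{\bf Step 3 (Control the remaining iterations):}
For $M\ge m$, Lemma~\ref{lem:robust} gives
\[
KL(W_N\|\widehat P^M)\le KL(W_N\|\widehat P^m)+ME_n.
\]
The right side converges to $KL(P^\infty\|P^m)$, which is arbitrarily small for large $m$ by Theorem~\ref{thm:main}.
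The last assertion follows from Pinsker's inequality and $\int g\,dW_N\to\int g\,dP^\infty$.
\end{proof}

%%%%%%%%%%%%
\section{Light-Tailed Kernels Can Diverge}\label{sec:fail}
%%%%%%%%%%%%

We now let $K$ be any kernel on $\R^d$ and let the QoI maps take values in $\R^d$.
The parameter space will be finite with positive weights, so~\eqref{eq:update} is well-defined because $K(0)>0$.

The mechanism is as follows.
If the predicted measure differs from the observed measure $q$ by a small signed measure $v$, then $\log r\approx-Kv/Kq$.
The update opposes this error when $\int(Kv/Kq)\,dv>0$.
For a light-tailed kernel, $Kq$ can vary so quickly that this integral is negative, even if $K$ is positive definite.
We then use two more constraints to confine the error to the direction $v$.

The property of $K$ that we need is that there exist $\xi,s\in\R^d$ with
\begin{equation}\label{eq:U}
\int K(x)e^{2s\cdot x}\,dx<\infty
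\qquad\text{and}\qquad
\int K(x)e^{-s\cdot x}\cos(\xi\cdot x)\,dx<0.
\end{equation}

\begin{lemma}\label{lem:tails}
Condition~\eqref{eq:U} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Some one-dimensional marginal $K_1$ of $K$, with variance $\sigma^2$, satisfies $\int e^{\gamma|x|}K_1(x)\,dx<\infty$ for some $\gamma>\pi/\sigma$.
\item[(b)] $K$ is a product of $d\ge4$ Laplace kernels.
\end{enumerate}
\end{lemma}

\begin{proof}
The second integral in~\eqref{eq:U} is the real part of $\widehat K(\xi+\mathrm is)$, where $\widehat K(z)=\int K(x)e^{\mathrm iz\cdot x}dx$.
For (a), taking $\xi$ and $s$ in the direction of the marginal reduces the problem to $d=1$.
If~\eqref{eq:U} fails, then $\operatorname{Re}\widehat K\ge0$ on the strip $|\operatorname{Im}z|<\gamma/2$.
The function
\[
\widehat K\left(\frac{2\gamma}{\pi}\operatorname{artanh}\zeta\right)=1-\frac{2\sigma^2\gamma^2}{\pi^2}\zeta^2+\cdots
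\]
is then analytic with nonnegative real part on the unit disc.
By Carath\'eodory's lemma~\cite{Duren83}, the Taylor coefficients of such a function with constant term one have modulus at most two.
This gives $\sigma\gamma\le\pi$, a contradiction.

For (b), $\widehat K(z)=\prod_j(1+z_j^2)^{-1}$.
Take four coordinates equal to $\sqrt3/2+\mathrm it$ and the others zero.
The first condition in~\eqref{eq:U} holds for $0<t<1/2$, and $\widehat K(z)\to e^{-2\pi\mathrm i/3}/9$ as $t\uparrow1/2$.
This limit has negative real part.
\end{proof}

\begin{lemma}\label{lem:negative}
Suppose~\eqref{eq:U} holds.
Then there are $n\ge2$, points $x_1^\pm,\dots,x_n^\pm\in\R^d$, and a finitely supported positive measure $q^\circ$ with $Kq^\circ(x_j^\pm)>0$, such that
\begin{equation}\label{eq:kappa}
\kappa:=-\int\frac{Kv}{Kq^\circ}\,dv>0,\qquad\text{where } v:=\sum_{j=1}^n\left(\delta_{x_j^+}-\delta_{x_j^-}\right).
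\end{equation}
\end{lemma}

\begin{proof}
For compactly supported signed measures, put
\[
B(v):=\iint e^{-2s\cdot x}K(x-y)\,dv(x)\,dv(y).
\]
Note that $\xi\ne0$.
Fix a nonzero real $\theta\in C_c^\infty(\R^d)$ and let
\[
g_A(x):=\theta(x/A)\cos(\xi\cdot x),\qquad f_A:=\xi\cdot\nabla g_A+(\xi\cdot s)g_A.
\]
The signed density $v_A:=e^{s\cdot x}f_A=\xi\cdot\nabla(e^{s\cdot x}g_A)$ has integral zero.
By Plancherel's theorem,
\[
B(v_A)=(2\pi)^{-d}\int\operatorname{Re}\widehat K(\zeta+\mathrm is)\,|\widehat f_A(\zeta)|^2\,d\zeta.
\]
Here $|\widehat f_A(\zeta)|^2=((\xi\cdot\zeta)^2+(\xi\cdot s)^2)|\widehat g_A(\zeta)|^2$.
Since $\widehat\theta$ decays rapidly, $A^{-d}|\widehat f_A|^2d\zeta$ converges weakly to a positive multiple of $\delta_\xi+\delta_{-\xi}$ as $A\to\infty$.
The function $\operatorname{Re}\widehat K(\cdot+\mathrm is)$ is bounded, continuous, even, and negative at $\xi$.
Hence $B(v_A)<0$ for some $A$.

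The positive and negative parts of $v_A$ have the same mass $m_A$.
Draw the $x_j^+$ and $x_j^-$ independently from their normalizations.
Then $\mathbb EB(v)=n(n-1)B(v_A)/m_A^2+O(n)$, so $B(v)<0$ for some $n\ge2$ and some realization, which we fix.

Finally, $\int K(x-y)e^{2s\cdot y}dy=C_se^{2s\cdot x}$ with $0<C_s<\infty$.
Restrict $e^{2s\cdot y}dy$ to a large ball, and then replace it by a multiple of a large empirical sample.
By monotone convergence and the law of large numbers, this gives a finitely supported $q^\circ$ for which $Kq^\circ$ is as close as we wish to $C_se^{2s\cdot x}$ at the finitely many points $x_j^\pm$.
Then $\kappa$ is close to $-B(v)/C_s>0$.
\end{proof}

\begin{theorem}\label{thm:fail}
Let $K$ satisfy~\eqref{eq:U} and let $0<\varepsilon<1$.
There are a finite set $\Lambda\subset(\R^d)^3$ and positive probability measures $P_\DG$ and $P^0$ on $\Lambda$, with $|dP^0/dP_\DG-1|\le\varepsilon$, for which the following holds.
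If $\phi_1,\phi_2,\phi_3$ are the coordinate maps and $\obs{i}=P_\DG\circ\phi_i^{-1}$, then $\p=\{P_\DG\}$, and there are $c,C>0$ such that the iterates~\eqref{eq:update} satisfy
\[
KL(P_\DG\|P^{3t})\ge ct-C
\qquad\text{and}\qquad
\|Q_1^{3t}-\obs{1}\|_{\text{TV}}\ge c
\]
for every integer $t\ge0$.
\end{theorem}

\begin{proof}
Take $n$, $v$, $q^\circ$, and $\kappa$ from Lemma~\ref{lem:negative}.
We will choose small numbers $\omega$ and $\eta$ and a large number $L$, in this order.
Constants in $O(\cdot)$ depend only on $K$ and the objects from that lemma.
Indices $j$ are taken modulo $n$, and $\osc y:=\max_jy_j-\min_jy_j$.

{\bf Step 1 (Construct the GSIP):}
Let $\Lambda$ consist of $2n$ points $e_j^\pm$ with $\phi_1(e_j^\pm)=x_j^\pm$, together with one \emph{anchor} for each atom of $q^\circ$, which $\phi_1$ maps to that atom.
The level sets of $\phi_2$ are the pairs $\{e_j^+,e_j^-\}$ and the individual anchors.
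The level sets of $\phi_3$ are the pairs $\{e_j^-,e_{j+1}^+\}$ and the individual anchors.
For each of these two maps, we place distinct values at distance at least $L$.
The map $(\phi_1,\phi_2,\phi_3)$ is injective, and we identify $\Lambda$ with its image.

Let $\mu_\DG$ give each anchor its $q^\circ$-mass and each $e_j^\pm$ the mass $\eta$, and let $P_\DG$ be its normalization.
For another measure $\mu$ on $\Lambda$, write
\[
\mu(e_j^-)=\eta y_j,\qquad\mu(e_j^+)=\eta z_j.
\]
Suppose $\mu$ has the same three push-forwards as $\mu_\DG$.
The second and third constraints fix the anchor masses and give $z_j+y_j=2=y_j+z_{j+1}$, so $y$ is constant.
The first then gives $(1-y_1)v=0$.
Since $v\ne0$, we conclude that $\mu=\mu_\DG$, so the solution is unique.

Let $P^0$ be the normalization of the measure with the correct anchor masses, $y_j=1-\varepsilon$, and $z_j=1+\varepsilon$.
Scalar factors do not affect~\eqref{eq:update}.
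We may therefore follow the unnormalized iteration that multiplies $\mu$ by $K(\mu_\DG\circ\phi_i^{-1})/K(\mu\circ\phi_i^{-1})$ evaluated at $\phi_i$.

{\bf Step 2 (Expand one epoch):}
Call a measure $\mu$ with positive weights \emph{fitted} if $|y_j+z_{j+1}-2|\le\eta^2$ for all $j$ and each anchor mass has relative error at most $\eta^2$.
Suppose $\mu$ is fitted and $\bar y:=\max_jy_j\le1$.
Then, in total variation,
\begin{equation}\label{eq:mismatch}
\mu\circ\phi_1^{-1}-\mu_\DG\circ\phi_1^{-1}=\eta(1-\bar y)v+O(\eta\osc y+\eta^2).
\end{equation}
On $\phi_1(\Lambda)$, the function $Kq^\circ$ is positive and $K(\mu_\DG\circ\phi_1^{-1})=Kq^\circ+O(\eta)$.
For small $\eta$, the first multiplier $r$ therefore satisfies
\begin{equation}\label{eq:first}
\log r=-\eta(1-\bar y)\frac{Kv}{Kq^\circ}+O(\eta\osc y+\eta^2)=O(\eta)
\end{equation}
on this set.

Define $\Theta:=\sum_j\log(z_j/y_j)$.
The second update multiplies $y_j$ and $z_j$ by a common factor, and the third does the same to $y_j$ and $z_{j+1}$.
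Neither changes $\Theta$.
By~\eqref{eq:kappa} and~\eqref{eq:first}, the change over the whole epoch is
\begin{equation}\label{eq:drift}
\Theta^{\text{new}}-\Theta=\int\log r\,dv=\eta\left[(1-\bar y)\kappa+O(\osc y+\eta)\right].
\end{equation}

In the second and third updates, a level set with current mass $m$ and target mass $m^*$ is multiplied by $(K(0)m^*+o(1))/(K(0)m+o(1))$ as $L\to\infty$.
For fixed small $\eta$, this converges to $m^*/m$ uniformly over the measures under consideration.
Indeed, before each of these updates the total mass is bounded, the anchor masses are close to their targets, and $z_j\ge1/2$.
Choose $L$, depending on $\eta$, so that each multiplier has relative error at most $\eta^2/2$ compared with $m^*/m$.
Then the measure at the end of the epoch is again fitted, and
\begin{equation}\label{eq:ideal}
y^{\text{new}}=Sy+O(\eta),\qquad S:=S_3\circ S_2,
\end{equation}
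where
\[
(S_2y)_j:=\frac{2y_j}{2+y_j-y_{j-1}},\qquad(S_3y)_j:=\frac{2y_j}{2+y_j-y_{j+1}}.
\]

{\bf Step 3 (Show that $S$ reduces oscillation):}
For $y\in[0,1]^n$, we can write
\[
(S_2y)_j=(1-\alpha_j)y_j+\alpha_jy_{j-1},\qquad\alpha_j=\frac{y_j}{2+y_j-y_{j-1}}\in[0,1/2],
\]
and similarly for $S_3$ with $j+1$ in place of $j-1$.
Thus $S$ is a Lipschitz map of $[0,1]^n$ into itself that neither raises the maximum nor lowers the minimum.

Let $y$ be nonconstant, with maximum $Y>0$.
A coordinate below $Y$ stays below $Y$.
A coordinate equal to $Y$ drops under $S_2$ if its predecessor is below $Y$.
Hence no coordinate of $S^ny$ equals $Y$, and $\osc S^ny<\osc y$.
By compactness, for each $\omega>0$,
\begin{equation}\label{eq:contract}
\omega':=\max\{\osc S^ny: y\in[0,1]^n,\ \osc y\le\omega\}<\omega.
\end{equation}

{\bf Step 4 (Iterate):}
Let $\Theta_0=n\log\frac{1+\varepsilon}{1-\varepsilon}$ be the initial value of $\Theta$, and require $\eta\le\omega\le\varepsilon/8$.
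Call a fitted measure \emph{trapped} if $\Theta\ge\Theta_0$ and $\osc y\le2\omega$.
For a trapped measure, some $j$ has $z_{j+1}/y_j\ge\frac{1+\varepsilon}{1-\varepsilon}$, and hence $y_j\le1-\varepsilon+\eta^2$.
It follows that $\bar y\le1-\varepsilon/2$, so Step~2 applies.
Choose $\omega$ so small that, for trapped measures, \eqref{eq:drift} and~\eqref{eq:mismatch} give
\begin{equation}\label{eq:progress}
\Theta^{\text{new}}-\Theta\ge\frac{\eta\varepsilon\kappa}{4},
\qquad
\|\mu\circ\phi_1^{-1}-\mu_\DG\circ\phi_1^{-1}\|_{\text{TV}}\ge\frac{\eta\varepsilon}{4}\|v\|_{\text{TV}}.
\end{equation}

Let $y^{(t)}$ be the vector $y$ after $t$ epochs.
If the measures after epochs $t,\dots,t+l-1$ are trapped and $l\le n$, then~\eqref{eq:ideal} and the Lipschitz property give $y^{(t+l)}=S^ly^{(t)}+O(\eta)$.
Choose $\eta$ so small that this error changes the oscillation by at most $\omega-\omega'$.
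Suppose that the measure after epoch $t$ is trapped with $\osc y^{(t)}\le\omega$, as it is for $t=0$.
By induction on $l$, the next $n$ measures are fitted, have increasing $\Theta$, and have oscillation at most $2\omega$, so they are trapped.
By~\eqref{eq:contract}, $\osc y^{(t+n)}\le\omega$.
Repeating this argument shows that the measure is trapped after every epoch.

By~\eqref{eq:progress}, $\Theta$ grows at least linearly in $t$.
Since $z_j\le3$, so does $-\sum_j\log y_j$.
The total mass of a fitted measure is $\mu_\DG(\Lambda)+O(\eta^2)$, so $-\sum_j\log P^{3t}(e_j^-)$ also grows at least linearly.
The first assertion now follows from
\[
KL(P_\DG\|P^{3t})\ge-\log|\Lambda|-P_\DG(e_1^-)\sum_j\log P^{3t}(e_j^-).
\]
The second follows from~\eqref{eq:progress} for small $\eta$, because rescaling $\mu$ to have the mass of $\mu_\DG$ changes it by only $O(\eta^2)$.
\end{proof}

\begin{rem}
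The Laplace kernel has finite exponential moments of every order $\gamma<\sqrt2/\sigma$, and by Theorem~\ref{thm:main} it admits no such example.
Thus the tail condition of Lemma~\ref{lem:tails}(a), as a sufficient condition for divergence, is optimal up to a factor of at most $\pi/\sqrt2$.
\end{rem}

%%%%%%%%%%%%
\section{An Example with Two Linear QoI Maps}\label{sec:example}
%%%%%%%%%%%%

For the Gaussian kernel, divergence can be checked by hand.
Let $\Lambda\subset\R^2$ consist of the six points $(\phi_1,\phi_2)$ in the table below, and let the QoI maps be the two coordinates.
The observed measures are the push-forwards of $P_\DG:=\mu_\DG/404$.
Since $\phi_1$ is injective on $\Lambda$, the measure $P_\DG$ is the only solution.
\[
\begin{array}{c|cccccc}
\phi_1&-3&-1&-1/2&1/2&1&3\\
\phi_2&-2L&-L&-L&L&L&2L\\\hline
\mu_\DG&200&1&1&1&1&200\\
\mu^\circ&200&2&0&2&0&200
\end{array}
\]

\begin{proposition}\label{prop:six}
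For the standard Gaussian kernel and all sufficiently large $L$, there is a nonempty open set of positive initial probability measures on $\Lambda$ for which the points with $\phi_1=-1/2$ and $\phi_1=1$ have mass at most $0.997^t$ after $t$ epochs.
In particular, $KL(P_\DG\|P^{2t})$ grows at least linearly in $t$.
\end{proposition}

\begin{proof}
We again use unnormalized measures, and we take $K(x)=e^{-x^2/2}$ because constant factors cancel.
Consider the first update applied to $\mu^\circ$.
Let $a=K(\mu_\DG\circ\phi_1^{-1})$ and $v=\delta_{-1}-\delta_{-1/2}+\delta_{1/2}-\delta_1$, so that the multiplier is $r=a/(a+Kv)$.
The function $a$ is even, $Kv$ is odd, and
\begin{align*}
a(1/2)&=1+e^{-1/8}+e^{-1/2}+e^{-9/8}+200(e^{-25/8}+e^{-49/8})\approx12.0386,\\
a(1)&=1+e^{-1/8}+e^{-9/8}+e^{-2}+200(e^{-2}+e^{-8})\approx29.4766,\\
Kv(1/2)&=e^{-9/8}-e^{-1/2}+1-e^{-1/8}\approx-0.16438,\\
Kv(1)&=e^{-2}-e^{-9/8}+e^{-1/8}-1\approx-0.30682.
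\end{align*}
Hence $\alpha:=-Kv(1/2)/a(1/2)\in(0.0136,0.0137)$ and $\beta:=-Kv(1)/a(1)\in(0.0104,0.0105)$.
Label the points by their $\phi_1$-values, and consider the ratios $s_+=\mu(1)/\mu(1/2)$ and $s_-=\mu(-1/2)/\mu(-1)$.
The factors by which the first update multiplies them take the following values at $\mu^\circ$:
\[
\frac{r(1)}{r(1/2)}=\frac{1-\alpha}{1-\beta}<0.997,
\qquad
\frac{r(-1/2)}{r(-1)}=\frac{1+\beta}{1+\alpha}<0.997.
\]

Let $U$ be the open set of measures with positive weights for which $s_\pm<\omega$ and each of the four level sets of $\phi_2$ has mass within $\omega$ of its target.
For small $\omega$, all these measures are close to $\mu^\circ$.
By continuity, the first update then multiplies $s_\pm$ by at most $0.997$ and leaves the four masses in a fixed compact subset of $(0,\infty)$.
The second update does not change $s_\pm$, and for large $L$ it returns the four masses to within $\omega$ of their targets.
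Thus an epoch maps $U$ into itself, and $s_\pm\le0.997^t$ after $t$ epochs.
The normalizations of the measures in $U$ form the required open set.
\end{proof}

With the Laplace kernel, the same problem converges to $P_\DG$ from every positive initial measure, by Theorem~\ref{thm:main}.
The coordinate maps play no special role.
By an affine change of variables and a small enough bandwidth, the example can be placed in the unit square for any two linearly independent linear QoI maps, including those of~\cite[Section 6.1]{JBW26}.

%%%%%%%%%%%%
\section{Conclusions and Future Work}\label{sec:conclusions}
%%%%%%%%%%%%

Compatible data do not guarantee that iterative DCI with KDE ratios converges.
Gaussian and compactly supported kernels can drive the iterates away from a unique solution.
With the Laplace kernel, the same update retains an exact Pythagorean identity and converges to the I-projection at every fixed bandwidth, assuming only finite-KL feasibility.

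The counterexamples are finitely supported, and their instability is slow and acts on a small part of the mass (about one percent in Section~\ref{sec:example}).
We do not claim that this mechanism causes the oscillations reported in~\cite{JBW26}.
The following questions remain open.
\begin{itemize}
\item \textbf{Data-Dependent Bandwidths:} The computations in~\cite{JBW26} select bandwidths by Scott's rule, whereas our convergence and divergence results use a fixed bandwidth shared by the two densities. Remark~\ref{rem:bandwidth} gives monotonicity for a shared adaptive bandwidth, but we have not identified the limit in that case.
\item \textbf{Rates:} The bandwidth does not affect the limit in Theorem~\ref{thm:main}, but it affects the speed. Rates under smoothness assumptions would guide the choice of both the bandwidth and the number of iterations in Theorem~\ref{thm:sample}.
\item \textbf{Other Kernels:} We have not characterized all kernels for which the iteration always converges. In particular, it would be useful to know whether a bounded, rotation-invariant kernel has this property in dimensions $d\ge2$.
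\end{itemize}

\end{document}
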